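\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Cor}{Corollary}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\newcommand{\e}{\mathbf{e}}
\newcommand{\rl}{\rightleftharpoons}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{The Lowest Number of Inputs for Global Controllability of
Reversible Chemical Reactions Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steering a chemical reaction to a prescribed composition with few inputs is a
basic task of reaction control. The Lie-algebra rank condition shows that the
reachable set has full dimension, but not that it contains a given target.
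Exact steering between any two positive states of a reaction simplex is studied
here for mass action reactions that conserve the number of molecules. The inputs
are nonnegative rate coefficients, and no bound is imposed on their size or on
the time. For first order reactions a necessary and sufficient graph condition is
given. For reversible bimolecular reactions the property is undecidable, and the
lowest number of inputs cannot be computed within any constant factor. The proof
is valid for all positive values of the fixed rate coefficients. On the other
hand, every reversible reaction of order $\nu$ can be extended by auxiliary
species to a reversible reaction of order at most $\max\{16,\nu+12\}$ that is
globally controlled by one rate coefficient, whatever the others are. For
reversible reactions of order at most $16$, controllability by one input is
undecidable.
\end{abstract}

\noindent\textbf{Keywords}: mass action kinetics, reversible reactions, global
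controllability, undecidability

\section{Introduction}

Bringing a reacting mixture to a prescribed composition is a central task of
chemical engineering, and usually only a few reaction steps can be influenced.
Two questions therefore precede the design of a controller. Can a given set of
inputs take the reaction to every positive composition allowed by the
stoichiometry? How many inputs are needed for this?

Most of the available answers concern local properties. Linearization at a
positive equilibrium was used in \cite{farkas}. Drexler and T\'oth \cite{dt} took
rate coefficients as inputs, asked for the lowest number of them, and bounded this
number with controllability defined by the Lie-algebra rank condition.
Temperature and inflow were treated by Lie-algebraic methods in \cite{dvt}, and
hypergraph conditions for polynomial systems were given in \cite{pickard}. The
rank condition guarantees that the reachable set has interior points. With a drift
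and nonnegative inputs it does not guarantee that a given state can be reached.

Steering between arbitrary states is understood when every rate is an input; see
\cite{elam} for first order reactions and \cite{case} for a polynomial time
reachability test. Outside chemistry, controllability is NP-hard for a class of
systems whose accessibility is easy to test \cite{sontag}, and it is undecidable
for some classes of hybrid systems \cite{bt}. Choosing the fewest actuated
variables of a linear system is NP-hard \cite{olshevsky}. Mass action kinetics can
simulate Turing machines \cite{fages}, but that simulation uses irreversible steps
and prescribed rate coefficients.

We study the two questions for exact steering, in reactions that conserve the
number of molecules. Our main result is that no algorithm answers either of them,
even for reversible bimolecular reactions. As in \cite{dt}, the analysis is
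symbolic. The reactions we construct satisfy the rank condition at every positive
state, and with the designated inputs each of them is controllable either for all
positive values of the fixed rate coefficients or for none. The difficulty thus
lies in the list of reaction steps alone.

Section \ref{sec:prelim} contains the model and the tools. In Section
\ref{sec:first} we characterize controllability of first order reactions, which
shows that undecidability begins exactly at order two. In Section
\ref{sec:single} we show that one input can do the work of any number of inputs
if auxiliary species and steps of higher order are allowed. The main result,
Theorem \ref{thm:main}, is proved in Section \ref{sec:undec} by a reduction from
a problem on probabilistic automata \cite{go,fgho}. Two examples are given in
Section \ref{sec:examples}, followed by a discussion in Section
\ref{sec:discussion}.

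\section{Kinetics of reactions and global controllability}\label{sec:prelim}

\subsection{The controlled kinetic differential equation}

A reaction consists of $R$ distinct steps $\alpha_r\to\beta_r$ among $M$ species,
with rate coefficients $k_r>0$. Every species occurs in some step. Complexes are
identified with vectors of $\mathbb N^M$, and $\e_X$ is the unit vector of the
species $X$. The step vectors $\gamma_r=\beta_r-\alpha_r\neq0$ are the columns of
the stoichiometric matrix $\gamma$.

\begin{Def}
The \textbf{order} of a reaction is the largest number of molecules in a reactant
complex. A reaction is \textbf{bimolecular} if its order is at most two,
\textbf{closed} if the two sides of every step contain the same number of
molecules, and \textbf{reversible} if it contains the reverse of each of its
steps.
\end{Def}

Let $I$ be a set of steps, called the controlled steps. Replacing their rate
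coefficients by inputs gives
\begin{equation}\label{eq:sys}
\dot x=f(x)+\sum_{i\in I}u_i(t)g_i(x),\qquad
g_r(x)=x^{\alpha_r}\gamma_r,\qquad f=\sum_{r\notin I}k_rg_r .
\end{equation}
The inputs are nonnegative, measurable and bounded on bounded intervals. A
\textbf{reaction simplex} is a set
$\Omega=(x_0+\Ran\gamma)\cap\mathbb R^M_{\ge0}$ with $x_0$ positive, and
$\Omega^+$ is the set of its positive points. Both sets are invariant, by which we
always mean invariant in forward time. All our reactions are closed, so $\Omega$
is compact.

\begin{Def}
The reaction is \textbf{globally controllable} on $\Omega$ with the input set $I$
if for all $x,y\in\Omega^+$ some input takes $x$ to $y$ in finite time. The
\textbf{lowest number of inputs} $\mu$ is the smallest size of such a set $I$.
\end{Def}

The number $\mu$ may depend on $\Omega$ and on the rate coefficients. For a
reversible reaction it is at most $R$: if $y-x=\sum c_r\gamma_r$ with $c_r\ge0$,
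then the inputs $u_r=c_r/x(t)^{\alpha_r}$ follow the segment from $x$ to $y$.

\subsection{Reachable sets and the Lie-algebra rank condition}

Consider the smallest Lie-algebra of vector fields that contains $g_i$, $i\in I$,
and is closed under bracketing with $f$. Let $\cD$ consist of the linear
combinations of its elements with coefficients that are smooth functions on
$\Omega^+$. The values of $\cD$ form the controllability distribution of
\cite{dt}. We say that the \textbf{rank condition} holds if they span
$\Ran\gamma$ at every point of $\Omega^+$.

By the Leibniz rule, $\cD$ is closed under brackets and under bracketing with $f$.
It contains the constant fields $\gamma_i$, $i\in I$. Bracketing with a constant
field $v$ is the directional derivative $\partial_v$.

We use three standard facts on smooth vector fields \cite{aubin,jurdjevic}.
\begin{enumerate}
\item[(F1)] (Nagumo.) If $\cK$ is compact and $\dist(z+hF(z),\cK)=o(h)$ as
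$h\downarrow0$ for every $z\in\cK$, then $\cK$ is invariant under $F$.
\item[(F2)] A compact set that is invariant under $F_1,\dots,F_L$ is invariant
under $\sum v_m(t)F_m$ for all bounded measurable $v_m\ge0$.
\item[(F3)] (Krener.) Under the rank condition, the set of states that can be
taken to a given $y\in\Omega^+$ has nonempty interior in $\Omega^+$.
\end{enumerate}

For $x\in\Omega^+$ let $\cR(x)\subseteq\Omega$ be the closure of the set of states
reachable from $x$. Passing to the closure lets us use limits of trajectories, as
in the saturation method of Jurdjevic and Kupka \cite{jurdjevic}. If $X\to X'$ is
a controlled step, a \textbf{pulse} converts a part or all of $X$ into $X'$ and
changes nothing else.

\begin{Lem}\label{lem:closure}
The set $\cR(x)$ is invariant under \eqref{eq:sys} with any input, and under
pulses. If the rank condition holds and $\cR(x)=\Omega$ for every $x\in\Omega^+$,
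then the reaction is globally controllable on $\Omega$.
\end{Lem}
\begin{proof}
Invariance under \eqref{eq:sys} follows from continuous dependence on the initial
state. Apply the input $s/h$ to $X\to X'$ for time $h$ and let $h\to0$. In the
limit the fraction $1-e^{-s}$ of $X$ is converted, and $s\to\infty$ gives complete
conversion. For the last statement, the dense set of states reachable from $x$
meets the open set given by (F3).
\end{proof}

\section{Controllability of first order reactions}\label{sec:first}

A closed first order reaction is a directed graph on the species. If the graph is
connected and every step is controlled, then controllability is equivalent to
strong connectivity \cite{elam}. We treat an arbitrary input set.

\begin{Def}
A \textbf{source} is a strongly connected component of the graph of controlled
steps, possibly a single species, that no controlled step enters. A
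\textbf{store} of a source is a species in it from which no uncontrolled step
leads out of the source.
\end{Def}

\begin{Thm}\label{thm:first}
For any positive rate coefficients and any reaction simplex, a closed first order
reaction is globally controllable if and only if
\begin{enumerate}
\item[(i)] every connected component of its graph is strongly connected, and
\item[(ii)] every source has a store.
\end{enumerate}
\end{Thm}
\begin{proof}
The simplex is defined by fixing the total concentration of each connected
component. If (i) fails, some component has a nonempty proper subset that no step
enters, and the total concentration of this subset cannot increase. If a source
has no store, let $y$ be its total concentration and $\tau$ that of its connected
component. Then $\dot y\le-\kappa y+K(\tau-y)$ with $\kappa,K>0$ independent of
the inputs, so $y$ stays away from $\tau$. Both conditions are therefore
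necessary.

Assume (i) and (ii), and fix $x\in\Omega^+$. Choose a store $s_j$ in each source
$\cS_j$. Let $\Omega_0$ consist of the states of $\Omega$ supported on the chosen
stores, and let $\cK=\cR(x)\cap\Omega_0$.

We first move everything into the stores. The linear map $\Pi$ that collects the
content of each $\cS_j$ in $s_j$ is a composition of pulses. Let $A_0$ be the
matrix of \eqref{eq:sys} when the controlled steps starting outside the sources
have input $1$ and the other inputs are $0$. For $z\in\cR(x)\cap\Ran\Pi$ we have
$\Pi e^{hA_0}z=z+h\Pi A_0z+O(h^2)$, so this set is invariant under $\Pi A_0$ by
(F1). This field describes a first order reaction on the chosen stores and the
species outside the sources. The stores do not react in it, and by (i) every other
species has a path to a store. Hence
$\Lambda=\lim_{t\to\infty}e^{t\Pi A_0}\Pi$ maps $\cR(x)$ into $\cK$.

Next we move material between stores. Let $z\in\cK$ have the amount $z_j$ in
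$s_j$. Spread it evenly over $\cS_j$ by pulses. Run the reaction for time $h$ with
input $1$ on the controlled steps starting in $\cS_j$ and $0$ on the others, and
apply $\Lambda$. The other stores contribute nothing of order $h$, so the result
is
\[
z+hz_jd_j+O(h^2),\qquad d_j=\sum_{l\ne j}q_{jl}(\e_{s_l}-\e_{s_j}).
\]
Here $q_{jl}\ge0$, and $q_{jl}>0$ exactly when some path leads from $\cS_j$ to
$\cS_l$ with no inner vertex in a source. By (F1), $\cK$ is invariant under each
field $z_jd_j$. By (i), the $q_{jl}$ are the rates of a Markov chain that is
irreducible on the stores of each connected component. The vectors $d_j$ therefore
span the directions of $\Omega_0$ and satisfy a linear relation with positive
coefficients. The flow of $\sum z_jd_j$ makes all $z_j$ positive, after which any
segment in the relative interior of $\Omega_0$ can be followed by (F2). Thus
$\cK=\Omega_0$. Every species can be reached from a chosen store along controlled
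steps, so pulses give $\cR(x)=\Omega$.

It remains to check the rank condition. Write $f(x)=Ax$. The space $V$ spanned by
the vectors $A^p\gamma_i$, $p\ge0$, $i\in I$, consists of constant fields of
$\cD$. Modulo $V$, every trajectory from $x$ equals the convergent curve
$e^{tA}x$. The image of $\Omega$ in $\mathbb R^M/V$ is then the closure of one
convergent solution of an autonomous equation, which starts in the relative
interior of that image. This is impossible in dimension at least two, where the
closure has measure zero, and in dimension one, where the solution is monotone.
So $V=\Ran\gamma$, and Lemma \ref{lem:closure} applies.
\end{proof}

For these reactions $\mu$ can thus be computed from the graph. Moreover
$\mu\ge M/2$, since under (i) a species that occurs in no controlled step is a
source without a store.

\section{Controllability of reversible reactions with a single control
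parameter}\label{sec:single}

There is no such lower bound for reactions of higher order. To show this we use
an auxiliary kind of system, in which whole groups of steps are switched on and
off.

\begin{Def}
A \textbf{switched reaction} is a list of closed reactions $\cM_1,\dots,\cM_L$,
called \textbf{modes}, on a common set of species. Each mode has its own rate
coefficients and mass action field $F_m$. Its stoichiometric space and reaction
simplexes are those of all the steps together. It is \textbf{transitive} if every
closed subset of a reaction simplex that contains a positive point and is
invariant under $F_1,\dots,F_L$ is the whole simplex. It is \textbf{bracket
generating} if the Lie-algebra generated by the $F_m$ spans the stoichiometric
space at every positive point.
\end{Def}

The state of a switched reaction is denoted by $\xi$. We first reduce the number
of modes to three. Add species $P_m,P'_m$ for $1\le m\le L$, and define
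\begin{equation}\label{eq:three}
\begin{aligned}
\widetilde\cM_1:\quad &P_1\to P_1';\\
\widetilde\cM_2:\quad &P_1'\to P_1,\\
&P_{m-1}+P_m+P_m'\to P_{m-1}+2P_m &&(2\le m\le L),\\
&P'_{m-1}+P_m+P_m'\to P'_{m-1}+2P'_m &&(2\le m\le L);\\
\widetilde\cM_3:\quad &P_m+\alpha\to P_m+\beta
&&(\alpha\to\beta\in\cM_m,\ 1\le m\le L).
\end{aligned}
\end{equation}
The steps of $\widetilde\cM_3$ inherit their rate coefficients, so its field is
$\widetilde F_3=\sum p_mF_m$. The other rate coefficients are arbitrary positive
numbers. The new species behave like a chain of integrators with saturation, a
familiar structure in nonlinear control (cf.\ \cite{teel}).

\begin{Lem}\label{lem:three}
If the original switched reaction is transitive, then so is \eqref{eq:three}. The
same holds for the bracket generating property.
\end{Lem}
\begin{proof}
The totals $\tau_m=p_m+p_m'$ are conserved. We claim that the system
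$\widetilde F_2+v(t)\widetilde F_1$, $v\ge0$, which leaves $\xi$ fixed, joins any
two points of the open box $0<p_m<\tau_m$. With $y_m=\log(p_m/p_m')$ it has the
form
\[
\dot p_1=\kappa_1p_1'-v\kappa_1'p_1,\qquad
\dot y_m=\tau_m(\kappa_mp_{m-1}-\kappa'_mp'_{m-1})=:h_m(y_{m-1})\quad(m\ge2),
\]
with positive constants $\kappa_m,\kappa_m'$. Each $h_m$ has a positive derivative
and a zero $y^*_{m-1}$.

We use induction on $L$. For $L=1$, the input $v=0$ raises $p_1$ to any larger
value in $(0,\tau_1)$, and a large $v$ lowers it to any smaller one. Let $L\ge2$
and $y^*=(y_1^*,\dots,y^*_{L-1})$. All points of the line $(y^*,s)$,
$s\in\mathbb R$, are equilibria for one positive value of $v$. The linearization
there has a lower bidiagonal matrix with nonzero subdiagonal, and the input acts
on the first coordinate. It is therefore controllable, and a neighborhood of
$(y^*,s)$ is reachable from $(y^*,s)$ \cite{coron}. The equations do not contain
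$y_L$ on the right-hand side, so the size of this neighborhood does not depend on
$s$. Hence the points of the line are reachable from each other. By induction,
every point can be taken to the line. Also by induction, some input takes $y^*$ to
any prescribed first $L-1$ coordinates, and it changes $y_L$ by an amount
independent of $s$. Every point is thus reachable from the line, and the claim
follows.

Let $\cK$ be a closed invariant subset of a simplex of \eqref{eq:three} with a
positive point. Let $\Xi$ be the closed set of those $\xi$ for which
$(p,\xi)\in\cK$ for every $p$ in the box. By the claim, it is enough that this
holds for one $p$ in the open box. So $\Xi$ contains a positive point and is
invariant under $\sum p_mF_m$ for every such $p$. Letting $p$ tend to suitable
vertices shows that $\Xi$ is invariant under each $F_m$. This proves the
statement on transitivity.

Finally, take the Lie-algebra of the three fields, with smooth coefficients
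allowed, and put $d_m=\e_{P_m}-\e_{P'_m}$. The field $\widetilde F_1$ gives $d_1$.
The derivative $\partial_{d_m}\widetilde F_2$ is a multiple of $d_m$ plus a
positive multiple of $d_{m+1}$ for $m<L$, so all $d_m$ are obtained. Then
$\partial_{d_m}\widetilde F_3=F_m$ gives the original fields.
\end{proof}

Next we replace three modes by one input. Let $\cM_1,\cM_2,\cM_3$ be a switched
reaction. For later use we allow a set $\cM_0$ of \textbf{side steps}: a closed
reversible reaction on the same species, possibly empty, whose step vectors lie in
the stoichiometric space of the modes. Add four species $A,B,C,D$ and put
\begin{gather*}
U_0=2A+2B+10C,\qquad U_1=2A+4B+6C,\qquad U_2=2A+6B+3C,\\
U_3=2A+8B+C,\qquad U_4=A+10B,\qquad V_l=U_l-A+B .
\end{gather*}
Consider the closed reversible reaction
\begin{equation}\label{eq:single}
\begin{aligned}
A&\rl B,\\
U_l+C+D&\rl V_l+2C &&(l=0,4),\\
U_m+\alpha&\rl V_m+\beta &&(\alpha\to\beta\in\cM_m,\ m=1,2,3),\\
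V_3+\alpha&\to V_3+\beta &&(\alpha\to\beta\in\cM_0).
\end{aligned}
\end{equation}
Only $A\to B$ is controlled. The forward steps in the third line inherit their
rate coefficients, and all the others are arbitrary positive numbers. When the
concentrations $b$ and $c$ are small, the ratio $\log b/\log c$ will select the
dominant mode.

\begin{Lem}\label{lem:single}
If the switched reaction is bracket generating, then \eqref{eq:single} satisfies
the rank condition. If it is also transitive, then \eqref{eq:single} is globally
controllable on every reaction simplex.
\end{Lem}
\begin{proof}
A simplex is given by $a+b=\tau$, $c+d=\tau'$ and $\xi\in\Theta$, where $\Theta$
is a simplex of the switched reaction. We write its points as $(b,c,\xi)$.

Let $v=\e_B-\e_A\in\cD$. Up to a multiple of $v$ we have
$f=\sum_{i=2}^{11}\pi_i(b)\Phi_i(c,\xi)$, where $\pi_i$ is $b^i$ times a power of
$\tau-b$ and $\Phi_i$ has no $A$ or $B$ component. The polynomials
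$1,\pi_2,\dots,\pi_{11}$ vanish to different orders at $0$, so they are linearly
independent. Their degrees are at most $11$. By Taylor's formula the matrix of
derivatives $\pi_i^{(j)}(b)$, $1\le j\le11$, has rank $10$ for every $b$. Hence
each $\Phi_i$ is a smooth combination of $v$ and the fields $\partial_v^jf$, and
belongs to $\cD$. Now $\Phi_2$ is a positive multiple of $\e_C-\e_D$, and
$\Phi_{2m+2}$ is a positive multiple of $F_m$ for $m=1,2,3$. The rank condition
follows.

Fix a positive state $x=(b_0,c_0,\xi_0)$. Let $\Xi$ be the set of limits of
sequences $\xi_n$ such that $(0,c_n,\xi_n)\in\cR(x)$ with $c_n>0$ and $c_n\to0$.
This set is closed. We show $\cR(x)=\Omega$ in four steps.

\textit{Step 1: removing $B$.} Apart from $A\rl B$, every reactant complex
contains $2B+C$. Let $k$ be the rate coefficient of $B\to A$. For $u=0$ and a
suitable constant $K$,
\[
\dot b\le-kb+Kb^2c,\qquad |\dot c|\le Kb^2c,\qquad |\dot\xi|\le Kb^2c .
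\]
As long as $K\tau c\le k/2$, we have $b(t)\le\tau e^{-kt/2}$, and so
$|\log(c(t)/c(0))|\le K\tau^2/k$. If $c(0)>0$ is small enough, these bounds hold
for all $t$. The solution then converges to a state with $b=0$, with $c$ within a
fixed factor of $c(0)$, and with $\xi$ changed by $O(c(0))$. Consequently, if
$(b_n,c_n,\xi_n)\in\cR(x)$, $0<c_n\to0$ and $\xi_n\to\xi$, then $\xi\in\Xi$,
whatever the $b_n$ are.

\textit{Step 2: making $c$ small.} A pulse gives $a=0$. There the only steps with
nonzero rate are $B\to A$ and $V_4+2C\to U_4+C+D$. Run the reaction with $u=0$ for
time $h$, and restore $a=0$ by a pulse. By (F1), $\cR(x)\cap\{a=0\}$ is invariant
under $\dot c=-k'\tau^{11}c^2$, $\dot\xi=0$, with $k'>0$. Step 1 now gives
$\xi_0\in\Xi$.

\textit{Step 3: running a mode.} Let $m\in\{1,2,3\}$, and start from
$(0,\varepsilon^4,\xi)\in\cR(x)$ with small $\varepsilon>0$. Set
$b=\varepsilon^{9-2m}$ by a pulse. Since $\dot b=ua-kb+O(b^2)$, a nonnegative
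input keeps $b$ constant. While $\sigma=c/\varepsilon^4$ stays in $[1/2,2]$, the
monomial $x^{U_l}$ has the order of the following power of $\varepsilon$:
\[
\begin{array}{c|ccccc}
 &l=0&l=1&l=2&l=3&l=4\\ \hline
m=1&54&\mathbf{52}&54&60&70\\
m=2&50&44&\mathbf{42}&44&50\\
m=3&46&36&30&\mathbf{28}&30
\end{array}
\]
The monomials $x^{V_l}=x^{U_l}b/a$ are smaller still. The rates of the steps that
change $c$ contain a further factor $c$. Let $o_m$ be the bold entry of row $m$,
and let $j_m$ be the coefficient of $C$ in $U_m$. In the time
$s=\varepsilon^{o_m}t$ we obtain
\[
\frac{d\xi}{ds}=\tau^2\sigma^{j_m}F_m(\xi)+O(\varepsilon),\qquad
\frac{d\sigma}{ds}=O(\varepsilon),\qquad \sigma(0)=1 .
\]
By Gronwall's inequality, $\xi(s)$ tends to the flow of $\tau^2F_m$ on every
bounded interval as $\varepsilon\to0$, and $\sigma(s)\to1$. Together with Step 1
this shows that $\Xi$ is invariant under $F_m$. By transitivity, $\Xi=\Theta$.

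\textit{Step 4: setting $c$ and $b$.} Start from any $(0,c_1,\xi)\in\cR(x)$ with
$c_1>0$, and hold $b=\varepsilon$ as above. In the time $s=\varepsilon^2t$ the
equations tend to
\[
dc/ds=k''\tau^2c^{11}(\tau'-c),\qquad d\xi/ds=0,
\]
with $k''>0$. So $(0,c,\xi)\in\cR(x)$ for all $c\in[c_1,\tau']$. Since
$\Xi=\Theta$ and $\cR(x)$ is closed, it contains every state with $b=0$. Pulses
give the rest of $\Omega$, and Lemma \ref{lem:closure} completes the proof.
\end{proof}

\begin{Thm}\label{thm:single}
For every closed reversible reaction with $M$ species, $R$ steps and order $\nu$
there is a closed reversible reaction with $M+2R+4$ species and order at most
$\max\{16,\nu+12\}$ that has the following properties.
\begin{enumerate}
\item Deleting the new species from its steps, and omitting trivial and repeated
steps, gives the original reaction.
\item It is globally controllable with one input, on every reaction simplex and
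for all positive values of the other rate coefficients.
\end{enumerate}
\end{Thm}
\begin{proof}
Make each step a separate mode. For any rate coefficients this switched reaction
is bracket generating. It is transitive by (F2), because every segment of positive
states in a simplex can be followed. Apply \eqref{eq:three} and then
\eqref{eq:single}, with no side steps, and use Lemmas \ref{lem:three} and
\ref{lem:single}. The steps built on $U_0,\dots,U_4$ have orders at most $16$,
$13$, $14$, $\nu+12$ and $13$.
\end{proof}

\section{Undecidability of controllability and of the number of control
parameters}\label{sec:undec}

\subsection{Probabilistic automata}

\begin{Def}
A \textbf{numberless automaton} consists of a finite set $Q$ of states, an initial
state $q_0$, a set $Q_+\subseteq Q$ of accepting states, a finite nonempty
alphabet $\Sigma$, and nonempty sets $\delta(q,\sigma)\subseteq Q$ for $q\in Q$,
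$\sigma\in\Sigma$. An \textbf{instance} of it is a family of row stochastic
matrices $T_\sigma$ such that $T_\sigma(q,q')>0$ exactly when
$q'\in\delta(q,\sigma)$. A \textbf{simple automaton} is an instance whose entries
belong to $\{0,1/2,1\}$.
\end{Def}

Let $\chi$ be the indicator vector of $Q\setminus Q_+$. An instance rejects the
word $\sigma_1\dots\sigma_p$ with probability
$(T_{\sigma_1}\cdots T_{\sigma_p}\chi)(q_0)$. Let $\theta$ be the infimum of this
probability over all words. The instance has \textbf{value one} if $\theta=0$. We
use the following known results.

\begin{Thm}\label{thm:automata}
(Gimbert and Oualhadj \cite{go}.) No algorithm decides whether a simple automaton
has value one.

(Fijalkow, Gimbert, Horn and Oualhadj \cite[Lemma 1]{fgho}.) From a simple
automaton $\mathcal P$ one can compute a numberless automaton $\mathcal N$ such
that all instances of $\mathcal N$ have value one if $\mathcal P$ has value one,
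and no instance has value one otherwise.
\end{Thm}

There are three obstacles to turning an automaton into a reaction. A controller
can interrupt a letter or apply several at once. Every step must have a reverse,
which the controller may exploit. Finally, controllability concerns all pairs of
positive states, whereas the value concerns one initial state and one target.

\subsection{The switched reaction of an automaton}

Fix a numberless automaton and an integer $n\ge1$. The \textbf{phases} are $0$ and
two symbols $\sigma',\sigma''$ for each letter $\sigma$. They are joined by the
\textbf{arcs} $(0,\sigma')$, $(\sigma',\sigma'')$ and $(\sigma'',0)$. No two arcs
have the same unordered pair of endpoints.

A \textbf{cell} consists of the species $S$, $S'$, $Y$ and $X_{\ell,q}$, where
$\ell$ is a phase and $q\in Q$. Let $N$ be their number. Our switched reaction has
$n^2$ disjoint cells, arranged in $n$ rows and $n$ columns, and further species
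$Z,H_1,\dots,H_n$. It has the following first order modes.
\begin{enumerate}
\item \textit{An arc mode for each arc $(\ell,\ell')$.} In every cell it contains
the steps $X_{\ell,q}\to X_{\ell',q'}$, where $q'\in\delta(q,\sigma)$ for the arc
$(0,\sigma')$ and $q'=q$ for the other arcs. It also contains $X_{\ell'',q}\to Y$
for all $q$ and all phases $\ell''\notin\{\ell,\ell'\}$.
\item \textit{An accepting mode.} In every cell it contains $X_{0,q}\to Z$ for
$q\in Q_+$, and a step from each remaining $X_{\ell,q}$ to $Y$.
\item \textit{Row and column modes.} The mode of row $i$ contains $S\to S'$ in the
cells of that row. The mode of column $j$ contains $S'\to X_{0,q_0}$ in the cells
of that column.
\item \textit{Delivery modes.} For each $i$ one mode consists of $Z\to H_i$. For
each column $j$ and each of the $N$ kinds of cell species, one mode contains, for
every $i$, the step from $H_i$ to the species of that kind in cell $(i,j)$.
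\item \textit{A restart mode.} For each cell it contains a step to its species $S$
from every other species of the switched reaction.
\end{enumerate}
The number of modes is $L=3|\Sigma|+2+(N+3)n$. The side steps are the steps of the
restart mode and their reverses. A reaction simplex consists of all nonnegative
states with a given total concentration $\tau>0$.

Let the rate coefficients be arbitrary positive numbers. In a given cell, an arc
$e=(\ell,\ell')$ defines a stochastic matrix $T_e$: its row $q$ is proportional to
the rate coefficients of the steps $X_{\ell,q}\to X_{\ell',q'}$. The matrices of
the arcs $(0,\sigma')$ form an instance of the automaton, and the others are
identity matrices. Each cell therefore has its own number $\theta$.

\begin{Lem}\label{lem:yes}
This switched reaction is bracket generating. If $\theta=0$ in every cell, then it
is transitive.
\end{Lem}
\begin{proof}
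The mode $Z\to H_i$ gives the direction $\e_{H_i}-\e_Z$. Differentiating the other
delivery modes along it gives $\e_X-\e_{H_i}$ for every species $X$ in row $i$.
These vectors span the stoichiometric space.

Let $\cK$ be a nonempty closed invariant subset of a simplex. We may run a mode to
completion, that is, pass to the limit $t\to\infty$, without leaving $\cK$. The
restart mode puts all material into the species $S$ of the cells. Now treat the
rows one after the other. For row $i$ run its row mode to completion, and then do
the following for $j=1,\dots,n$.

Run the mode of column $j$ to completion. The material of cell $(i,j)$ is now in
$X_{0,q_0}$, and all species $X_{\ell,q}$ of the other cells are absent. Choose a
word that the instance of this cell rejects with probability less than
$\varepsilon$. For each of its letters run the three arc modes to completion in
their cyclic order, and at the end run the accepting mode to completion. At least
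the fraction $1-\varepsilon$ of the material of the cell arrives in $Z$.

Since $\varepsilon$ is arbitrary, $\tau\e_Z\in\cK$. From this state any species of
cell $(i,j)$ can be given a prescribed amount: move that amount from $Z$ to $H_i$,
and run the corresponding delivery mode to completion. Fill all cell species in
this way, and then the $H_i$. This reaches every point of the simplex.
\end{proof}

The next lemma shows that a cell with $\theta>0$ cannot be emptied, even if modes
are mixed and reverse steps are used.

\begin{Lem}\label{lem:no}
Fix a cell with $\theta>0$. Let $\xi(t)$ be a locally Lipschitz curve in the
simplex of total concentration $\tau$, with $\xi(0)$ positive. Suppose that the
coordinates of this cell satisfy, almost everywhere,
\begin{equation}\label{eq:mixed}
\dot\xi=\sum_{m=1}^Lv_m(t)F_m(\xi)+v_0(t)F_0(t,\xi),\qquad v_0,\dots,v_L\ge0,
\end{equation}
where $F_0(t,\cdot)$ is the field of a closed first order reaction containing the
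side steps. Suppose that the rate coefficients of the modes and of the side steps
are at least $\kappa>0$, and that the sum of the rate coefficients in each of
$F_0,\dots,F_L$ is at most $K$. Then the total concentration in the cell has a
positive lower bound that depends only on $\xi(0)$, $\theta$, $\kappa$ and $K$.
\end{Lem}
\begin{proof}
Below, $S$, $S'$, $Y$ and $X_{\ell,q}$ are the species of the fixed cell. For a
phase $\ell$ let $E_\ell\subseteq[0,1]^Q$ be the closure of the set of vectors
$T_{e_1}\cdots T_{e_p}\chi$, where $e_1,\dots,e_p$ is a directed walk from $\ell$
to $0$, possibly empty. Then $T_eE_{\ell'}\subseteq E_\ell$ for $e=(\ell,\ell')$,
and $\varphi(q_0)\ge\theta$ for $\varphi\in E_0$.

For an arc $e=(\ell,\ell')$ and $\varphi\in E_{\ell'}$ we define a weight vector
$\psi=\psi^{e,\varphi}$ on all species. Write $\psi_\ell(q)$ for the weight of
$X_{\ell,q}$, let $\Gamma=1+K/\kappa$, and put
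\begin{gather*}
\psi_{\ell'}=\varphi,\qquad \psi_\ell=T_e\varphi,\qquad
\psi_{\ell''}=\mathbf 1\quad(\ell''\notin\{\ell,\ell'\}),\\
\psi_S=\psi_{S'}=\theta,\qquad \psi_Y=\Gamma .
\end{gather*}
Species outside the cell have weight zero. These vectors form a compact set, so
\[
W(\xi)=\min_{e,\varphi}\ \psi^{e,\varphi}\cdot\xi
\]
is a Lipschitz function. Fix $\xi$ and a minimizing vector $\psi$. We estimate
$\psi\cdot F_m(\xi)$ for each $m$. Steps that involve no species of the cell
contribute zero.

\textit{The mode of an arc $e=(\ell,\ell')$.} Let $\lambda$ be the total
concentration of the $X_{\ell'',q}$ with $\ell''\notin\{\ell,\ell'\}$. The steps
into $Y$ contribute at least $\kappa(\Gamma-1)\lambda=K\lambda$. The remaining
steps contribute
\begin{equation}\label{eq:work}
\sum_qK_q\,\xi_{\ell,q}\,(T_e\psi_{\ell'}-\psi_\ell)(q),
\end{equation}
where $K_q\le K$ is the sum of the rate coefficients of those that start from
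$X_{\ell,q}$. Let $e'$ be the arc that defines $\psi$. If $e'=e$, then
\eqref{eq:work} is zero. If $\ell'$ is not an endpoint of $e'$, then
$\psi_{\ell'}=\mathbf 1$ and \eqref{eq:work} is nonnegative. In the remaining case
$\ell'$ is an endpoint of $e'\neq e$, so $\ell$ is not. Then
$\psi_\ell=\mathbf 1$ and $\psi_{\ell'}\in E_{\ell'}$. Compare $\psi$ with the
weight vector $\tilde\psi$ defined by $e$ and $\psi_{\ell'}$. Minimality gives
\[
0\le(\tilde\psi-\psi)\cdot\xi\le
\lambda-\sum_q\xi_{\ell,q}\,(\mathbf 1-T_e\psi_{\ell'})(q).
\]
The terms of the last sum are nonnegative, so \eqref{eq:work} is at least
$-K\lambda$. In every case $\psi\cdot F_m(\xi)\ge0$.

\textit{The accepting mode.} Let $\lambda$ be the total concentration of the
species that this mode sends to $Y$. Their steps contribute at least $K\lambda$.
Comparison of $\psi$ with $\psi^{(\sigma'',0),\chi}$, for any letter $\sigma$,
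gives $\sum_{q\in Q_+}\psi_0(q)\xi_{0,q}\le\lambda$. The steps into $Z$ therefore
contribute at least $-K\lambda$, and again $\psi\cdot F_m(\xi)\ge0$.

\textit{Row, column and delivery modes.} None of their steps leads to a species of
smaller weight, because $\psi_0(q_0)\ge\theta$. So $\psi\cdot F_m(\xi)\ge0$.

\textit{The restart mode and $F_0$.} Let $F$ be either field. The weight carried
away from the reactants per unit time is at most $K\psi\cdot\xi=KW$. The steps
into $S$ bring at least $\kappa\theta(\tau-\xi_S)$, and $\theta\xi_S\le W$. Hence
\[
\psi\cdot F(\xi)\ge\kappa\theta\tau-(\kappa+K)W(\xi),
\]
which is nonnegative if $W(\xi)\le\eta:=\kappa\theta\tau/(\kappa+K)$.

At almost every $t$, both $\xi(t)$ and $W(\xi(t))$ are differentiable. For a
vector $\psi$ minimizing at such a time, the nonnegative function
$\psi\cdot\xi(s)-W(\xi(s))$ vanishes at $s=t$, so
$\frac{d}{dt}W(\xi(t))=\psi\cdot\dot\xi(t)$. This is nonnegative whenever
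$W\le\eta$. It follows that
\[
W(\xi(t))\ge\min\{\eta,W(\xi(0))\}\ge\min\{\eta,\xi_Y(0)\}.
\]
The total concentration in the cell is at least $W/\Gamma$.
\end{proof}

\subsection{The main result}

\begin{Thm}\label{thm:main}
From a simple automaton $\mathcal P$ and an integer $\rho\ge1$ one can compute a
closed reversible bimolecular reaction and an input set $I$ such that, for all
positive rate coefficients and on every reaction simplex, the following hold.
\begin{enumerate}
\item The rank condition is satisfied with the input set $I$.
\item If $\mathcal P$ has value one, the reaction is globally controllable with
$I$.
\item If $\mathcal P$ does not have value one, then $\mu>\rho|I|$.
\end{enumerate}
One can also compute a closed reversible reaction of order $16$ with the same
properties and $|I|=1$.
\end{Thm}
\begin{proof}
Take the automaton $\mathcal N$ of Theorem \ref{thm:automata} and its switched
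reaction, with side steps $\cM_0$. The number $L$ grows linearly in $n$, so we can
choose $n$ with $n^2/2>\rho(2L+2)$. The bimolecular reaction has the new species
$G,G_0,\dots,G_L$ and the steps
\begin{equation}\label{eq:bimol}
\begin{aligned}
G&\rl G_m &&(0\le m\le L),\\
G_m+X&\rl G_0+X' &&(X\to X'\in\cM_m,\ 1\le m\le L),\\
G_0+X&\to G_0+X' &&(X\to X'\in\cM_0).
\end{aligned}
\end{equation}
It is reversible because $\cM_0$ is. The set $I$ consists of the $2L+2$ steps in
the first line. The reaction of order $16$ is obtained by applying
\eqref{eq:three} and then \eqref{eq:single}, with the side steps $\cM_0$. Give
either reaction arbitrary positive rate coefficients, and give each step of a mode
the coefficient of the forward step built from it. By Theorem \ref{thm:automata},
$\theta=0$ in every cell if $\mathcal P$ has value one, and $\theta>0$ in every
cell otherwise.

For the reaction of order $16$, statements 1 and 2 follow from Lemmas
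\ref{lem:yes}, \ref{lem:three} and \ref{lem:single}. Consider \eqref{eq:bimol}.
Its simplex is the product of a simplex of the new species, with total $\tau_G$,
and a simplex $\Theta$ of the switched reaction. The fields $\e_{G_m}-\e_G$ belong
to $\cD$. Modulo these fields, the derivative of $f$ along $\e_{G_m}-\e_G$ is
$F_m$ for $m\ge1$. Statement 1 now follows from Lemma \ref{lem:yes}.

Pulses redistribute the new species arbitrarily, so $\cR(x)$ is the product of
their simplex and a closed set $\Xi\subseteq\Theta$ with a positive point. Put the
whole amount $\tau_G$ into $G_m$ and run the reaction for time $h$ with zero
inputs. This takes $\xi\in\Xi$ to $\xi+h\tau_GF_m(\xi)+O(h^2)\in\Xi$. By (F1),
$\Xi$ is invariant under every $F_m$. If $\mathcal P$ has value one, Lemma
\ref{lem:yes} gives $\Xi=\Theta$, and Lemma \ref{lem:closure} gives statement 2.

For statement 3, take either reaction and any set of fewer than $n^2/2$ controlled
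steps. A step involves species of at most two cells, so there is a cell none of
whose species occurs in a controlled step. Along every trajectory its coordinates
satisfy \eqref{eq:mixed}. Indeed, in \eqref{eq:bimol} $v_m$ is the concentration
of $G_m$, and $F_0$ consists of the side steps and the reverses of the steps of
the modes. In the reaction of order $16$ we have $v_m=x^{U_3}p_m$ for $m\ge1$ and
$v_0=x^{V_3}$. There $F_0$ consists of the same steps, with the coefficients of
the reverse steps multiplied by the bounded factors $p_m$. In both cases the
constants $\kappa$ and $K$ can be chosen independently of the inputs. By Lemma
\ref{lem:no}, positive states with sufficiently little material in this cell
cannot be reached from a given positive state. Hence $\mu\ge n^2/2>\rho|I|$.
\end{proof}

\begin{Cor}\label{cor:main}
For closed reversible bimolecular reactions, no algorithm decides global
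controllability with a given input set. For no constant $\rho$ does an algorithm
compute a number between $\mu$ and $\rho\mu$. For closed reversible reactions of
order at most $16$, no algorithm decides whether a given step, or whether some
step, suffices as the only input.

These statements hold already when all rate coefficients equal $1$ and the simplex
passes through $(1,\dots,1)$. They also hold if controllability is required for
all, for almost all, or for some positive values of the fixed rate coefficients.
\end{Cor}
\begin{proof}
By Theorem \ref{thm:main}, each such algorithm would decide whether a simple
automaton has value one, contrary to Theorem \ref{thm:automata}. In particular, a
number between $\mu$ and $\rho\mu$, with $\rho$ rounded up to an integer, is at
most $\rho|I|$ exactly when the value is one.
\end{proof}

\section{Examples}\label{sec:examples}

Consider the reversible chain
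\[
X_1\rl X_2\rl\cdots\rl X_M,\qquad M\ge2 .
\]
Let $X_1\to X_2$ be the only controlled step, and write $f(x)=Ax$. For
$0\le p\le M-2$ the last nonzero coordinate of $A^p(\e_{X_2}-\e_{X_1})$ has index
$p+2$. So one input is enough for the rank condition. For global controllability,
however,
\[
\mu=\lfloor 2M/3\rfloor .
\]

To see the upper bound, control all steps leaving $X_1,X_4,X_7,\dots$, and also
$X_{M-1}\to X_M$ if $3$ divides $M$. These $M-\lceil M/3\rceil$ steps satisfy
Theorem \ref{thm:first}.

For the lower bound, take an input set that satisfies the theorem, and suppose
that $s$ species are entered by no controlled step. They are stores, so all steps
leaving them are controlled and no two of them are adjacent. Let $s_2$ of their
consecutive pairs be at distance two. The species between such a pair is entered
by two controlled steps, so $|I|\ge M-s+s_2$. The length of the chain gives
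$M-1\ge3(s-1)-s_2$, and hence $s-s_2\le\lceil M/3\rceil$.

As a second example, consider
\[
A\rl B,\qquad A+B\rl 2B,
\]
with $A\to B$ controlled. On the simplex $a+b=\tau$,
\[
\dot b=u(\tau-b)+b\bigl(k_2(\tau-b)-k_1-k_3b\bigr),
\]
where $k_1,k_2,k_3$ belong to $B\to A$, $A+B\to2B$ and $2B\to A+B$. The rank
condition holds, and $b$ can always be increased. It can be decreased from every
positive value exactly when $k_2\tau\le k_1$, so this inequality is equivalent to
global controllability. Unlike in Theorem \ref{thm:first}, the answer for a
bimolecular reaction may depend on the rate coefficients and on the simplex.
Theorem \ref{thm:main} shows that undecidability persists when it does not.

\section{Discussion}\label{sec:discussion}

We have considered the problem of the lowest number of inputs, posed in \cite{dt},
for exact steering of closed reactions. At order one it is solved by a graph
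condition, and at least half as many inputs as species are needed. At order two
the number cannot be computed or approximated within a constant factor, even for
reversible reactions. At order $16$ one input controls arbitrarily large
reversible reactions, but no algorithm recognizes when it does.

Consequently, no algorithmically testable condition on initializers, reaction
graphs or Lie-brackets can characterize global controllability of reversible
bimolecular reactions. Thermodynamic consistency of the nominal model does not
help, since a reversible reaction with all rate coefficients equal to $1$ is
detailed balanced. The proof also shows that a more modest question is
undecidable: whether the material in the cells and in the $H_i$ can be converted
into the product $Z$ with a yield arbitrarily close to one.

Our positive results use large inputs and long times, and the reactions in Theorem
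\ref{thm:main} are constructed for the purpose. Exact criteria may well exist for
special classes of mechanisms beyond first order. We have not tried to optimize
the order $16$, and we do not know the smallest order at which controllability of
closed reversible reactions by one input is undecidable.

\begin{thebibliography}{99}

\bibitem{aubin} J.-P. Aubin. \textit{Viability Theory}. Birkh\"auser, 1991.

\bibitem{bt} V. D. Blondel and J. N. Tsitsiklis. A survey of computational
complexity results in systems and control. \textit{Automatica}, 36:1249--1274,
2000.

\bibitem{case} A. Case, J. H. Lutz, and D. M. Stull. Reachability problems for
continuous chemical reaction networks. arXiv:1508.04125, 2015.

\bibitem{coron} J.-M. Coron. \textit{Control and Nonlinearity}. American
Mathematical Society, 2007.

\bibitem{dt} D. A. Drexler and J. T\'oth. Global controllability of chemical
reactions. arXiv:1508.03228, 2015.

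\bibitem{dvt} D. A. Drexler, E. Vir\'agh, and J. T\'oth. Controllability and
reachability of reactions with temperature and inflow control. \textit{Fuel},
211:906--911, 2018.

\bibitem{elam} K. Elamvazhuthi, V. Deshmukh, M. Kawski, and S. Berman. Mean-field
controllability and decentralized stabilization of Markov chains, Part I: Global
controllability and rational feedbacks. arXiv:1703.08243, 2017.

\bibitem{fages} F. Fages, G. Le Guludec, O. Bournez, and A. Pouly. Strong Turing
completeness of continuous chemical reaction networks and compilation of mixed
analog-digital programs. In \textit{Computational Methods in Systems Biology}.
Springer, 2017.

\bibitem{farkas} Gy. Farkas. Local controllability of reactions.
\textit{J. Math. Chem.}, 24:1--14, 1998.

\bibitem{fgho} N. Fijalkow, H. Gimbert, F. Horn, and Y. Oualhadj. Two recursively
inseparable problems for probabilistic automata. In \textit{Mathematical
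Foundations of Computer Science}. Springer, 2014. arXiv:1709.03122.

\bibitem{go} H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words:
Decidable and undecidable problems. In \textit{Automata, Languages and
Programming}. Springer, 2010.

\bibitem{jurdjevic} V. Jurdjevic. \textit{Geometric Control Theory}. Cambridge
University Press, 1997.

\bibitem{olshevsky} A. Olshevsky. Minimal controllability problems.
\textit{IEEE Trans. Control Netw. Syst.}, 1:249--258, 2014.

\bibitem{pickard} J. Pickard, X. Mao, and C. Chen. Structural controllability of
large-scale hypergraphs. arXiv:2603.19955, 2026.

\bibitem{sontag} E. D. Sontag. Controllability is harder to decide than
accessibility. \textit{SIAM J. Control Optim.}, 26:1106--1118, 1988.

\bibitem{teel} A. R. Teel. Global stabilization and restricted tracking for
multiple integrators with bounded controls. \textit{Systems Control Lett.},
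18:165--171, 1992.

\end{thebibliography}
\end{document}
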